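\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}

\title{Minimax general linear hypothesis testing for multivariate functional data with fixed sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global tests for multivariate functional data are commonly built by integrating a pointwise Hotelling-type statistic. Their theory assumes large samples, yet they are applied to a handful of curves. We determine what can be achieved when the sample sizes are fixed. For Gaussian samples of $p$-variate curves with arbitrary unequal covariance functions, we give a test of any linear hypothesis that has exact size. If the smallest sample has $n_{\min}\ge p+5$ curves, then under every covariance structure this test detects the same effects, up to a constant factor, as the best test that knows the covariance functions. If $n_{\min}\le p+4$, no test has this property. We find the slower minimax rates for $n_{\min}=p+4$ and $p+3$, and the same test attains them. For weakly correlated curves we also obtain the exact minimax constant among all tests: not knowing the covariance functions multiplies the smallest detectable effect by $\{(n_{\min}-2)/(n_{\min}-p-4)\}^{1/2}$.
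\end{abstract}

\section{Introduction}

Curves recorded on several variables at once are routine in finance, medicine and climatology, but the number of curves is often small. In the credit-risk data of Zhu (2023), each observation consists of four default-probability curves, and the four regions to be compared contribute 7, 10, 11 and 14 observations. With such samples the unknown covariance functions are a serious nuisance. This paper determines how much power they cost, and which tests lose the least.

Formally, we observe $k$ independent samples of $p$-dimensional Gaussian processes,
\[
y_{i1}(t),\ldots,y_{in_i}(t)\ \text{i.i.d.}\ \mathrm{GP}_p(\eta_i,\Gamma_i),\qquad t\in[0,1],\quad i=1,\ldots,k,
\]
whose mean functions $\eta_i$ and covariance functions $\Gamma_i$ are unknown and unrelated. Let $M(t)=[\eta_1(t),\ldots,\eta_k(t)]^\top$, and let $G$ be a known $q\times k$ matrix of rank $q$. The general linear hypothesis testing (GLHT) problem is to test
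\begin{equation}\label{H0}
H_0:\ GM(t)=0\ \text{ for almost every }t.
\end{equation}
It covers the one- and two-sample problems, one-way functional MANOVA and contrast analysis.

For $p=1$, Zhang and Liang (2014) proposed integrating the pointwise $F$-statistic. For $p>1$, G\'orecki and Smaga (2017) studied permutation tests, and Qiu et al.\ (2021) used the integral and the supremum of the pointwise Hotelling statistic. Zhu (2023) treated \eqref{H0} with unequal covariance functions and introduced an adjustment coefficient for small samples; see also Zhu (2025). The theory for these integrated statistics lets the sample sizes grow. The concluding section of Zhu (2023) asks for better size control in small samples and for better power. Whether better power is possible at all has, to our knowledge, remained unknown.

The same statistics appear in high-dimensional analysis as sums of squared $t$-statistics (Srivastava and Du, 2008; Feng et al., 2015). Minimax theory is available for known variances (Ingster and Suslina, 2003; Laurent et al., 2012), and for the unstandardized Euclidean distance with unknown covariance (Blanchard and Fermanian, 2023). Li (2023) and Wang (2026) calibrate unstandardized statistics at fixed sample sizes. Pointwise standardization raises a different problem. The measure of effect then depends on an unknown covariance matrix at every $t$, and none of these matrices can be estimated consistently from a fixed number of curves.

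Our contributions are as follows. Firstly, we construct an integrated Hotelling test of \eqref{H0} with exact size and bound its power under every covariance structure. Secondly, we prove matching lower bounds for all tests. They reveal a sharp threshold: the unknown covariance functions cost only a constant factor if and only if every sample contains at least $p+5$ curves. Thirdly, above the threshold we find the exact minimax constant for weakly correlated curves. It is attained by Zhu's statistic, with the inverse error matrix estimated without bias and with a safeguard against localized effects.

The exact calibration combines the reduction of Scheff\'e (1943) and Bennett (1951) with the rotation tests of Langsrud (2005), as Wang (2026) does for the unstandardized two-sample statistic. The lower bounds use priors that Kiefer and Schwartz (1965) devised to prove admissibility. Our key observation is that a sparse mixture of these priors is least favourable, because the pointwise Hotelling statistic is, up to affine maps, both a Bayes factor and an unbiased estimator of the noncentrality.

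Section~\ref{main} presents the main results, Section~\ref{appl} gives applications, and Section~\ref{conc} concludes. All proofs are in the Appendix.

\section{Main Results}\label{main}

\subsection{Test Statistic}

Let $D=\diag(1/n_1,\ldots,1/n_k)$ and $H=G^\top(GDG^\top)^{-1}G=(h_{ij})$. With $\bar y_i$ the sample mean functions, put
\[
B_n(t)=\sum_{i,j}h_{ij}\bar y_i(t)\bar y_j(t)^\top,\qquad \Omega(t)=\sum_i h_{ii}\Gamma_i(t,t)/n_i .
\]
The statistic of Zhu (2023) is $T_n=\int\tr[B_n(t)\widehat\Omega(t)^{-1}]\,dt$, where $\widehat\Omega$ uses the sample covariance functions. The effect that it measures is
\[
\Delta=\int_0^1\theta(t)\,dt,\qquad \theta(t)=\tr[M(t)^\top HM(t)\,\Omega(t)^{-1}].
\]
We impose only the following conditions.
\begin{enumerate}
\item[C1.] The processes are jointly measurable, $\Omega(t)$ is nonsingular for almost every $t$, and $\Delta<\infty$.
\item[C2.] No column of $G$ is zero. (A sample with a zero column does not enter \eqref{H0} and is dropped.)
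\end{enumerate}
The design $(G,n_1,\ldots,n_k)$ is fixed throughout, and we write
\[
N=n_{\min},\qquad \nu=N-1,\qquad m=N-p .
\]

Choose contrasts $c_1,\ldots,c_q\in\mathbb R^k$ with $H=\sum_jc_jc_j^\top$ and with no zero entries. By C2, the rows of almost every rotation of $(GDG^\top)^{-1/2}G$ will do. Put $\gamma=\min_{i,j}c_{ji}^2/h_{ii}>0$. Let $Y(t)$ be the $p\times q$ matrix with columns $\sum_ic_{ji}\bar y_i(t)$, so that $B_n=YY^\top$. Let $\Sigma$ be the covariance operator of the process $\operatorname{vec}[\Omega(t)^{-1/2}Y(t)]$. It has trace $p$. We denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and put
\[
\sigma=\{\tr(\Sigma^2)\}^{1/2}.
\]
Small values of $\sigma$ correspond to weakly correlated curves. If $\Omega$ were known, we could use $\int\tr(B_n\Omega^{-1})\,dt$, which has mean $p+\Delta$ and variance at most $2\sigma^2+4\sigma\Delta$. A test that knows the covariance functions therefore detects effects of order $\sigma$.

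Let $E_i(t)$ be the $p\times(n_i-1)$ matrix of Helmert contrasts of sample $i$. Its columns are i.i.d.\ $\mathrm{GP}_p(0,\Gamma_i)$ and independent of $\bar y_i$. Let $E_i^\circ$ consist of its first $\nu$ columns, and form the $p\times N$ matrices
\[
Z_j(t)=\Big(\sum_ic_{ji}\bar y_i(t),\ \sum_ic_{ji}n_i^{-1/2}E_i^\circ(t)\Big),\qquad j=1,\ldots,q.
\]
For a $p\times N$ matrix $Z=(z,Z')$ with first column $z$, let $f(Z)=z^\top(Z'Z'^\top)^{-1}z$. This is Hotelling's statistic divided by $\nu$. For an $N\times N$ orthogonal matrix $O$ define
\[
T(O)=\sum_{j=1}^q\int_0^1f(Z_j(t)O)\,dt .
\]
Our test statistic is $T(I)$.

\subsection{Null Distribution and Power}

The \emph{rotation test} rejects $H_0$ when $\Pr\{T(O)\ge T(I)\mid\text{data}\}\le\alpha$, where $O$ is uniformly distributed. It needs no information about the covariance functions. Define
\[
r_m(\sigma)=\begin{cases}\sigma,&m\ge5,\\ \sigma\{\log(e+1/\sigma)\}^{1/2},&m=4,\\ \sigma^{2/3},&m=3.\end{cases}
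\]

\begin{theorem}\label{upper}
Let $m\ge3$ and $\alpha,\beta\in(0,1)$. The following hold for all covariance functions.
\begin{enumerate}
\item[(a)] The rotation test has level $\alpha$. If ties are broken at random, its null rejection probability equals $\alpha$.
\item[(b)] Its power is at least $1-\beta$ whenever $\Delta\ge Cr_m(\sigma)$, where $C$ depends only on $N,p,q,\gamma,\alpha,\beta$.
\end{enumerate}
\end{theorem}

When $m>5$, one may keep only $p+4$ residual columns. The same proof then gives a constant that does not depend on $N$.

\subsection{Minimax Lower Bounds}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $\calC$ be a class of covariance structures $\Gamma=(\Gamma_1,\ldots,\Gamma_k)$. The \emph{minimax detectable effect} $\rho(\calC)$ is the infimum of those $\rho$ for which some test has level $\alpha$ throughout $\calC$ and power at least $1-\beta$ whenever $\Gamma\in\calC$ and $\Delta\ge\rho$. All tests are allowed, including randomized and non-invariant ones. Let $\calC(\eps)=\{\Gamma:\sigma\le\eps\}$.

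\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] There is $c=c(\alpha,\beta)>0$ such that $\rho(\{\Gamma\})\ge c\sigma$ for every $\Gamma$.
\item[(b)] If $m\ge3$, then $\rho(\calC(\eps))\asymp r_m(\eps)$ as $\eps\to0$. If $m\le2$, then $\liminf_{\eps\to0}\eps^{-2/3}\rho(\calC(\eps))>0$.
\end{enumerate}
\end{theorem}

Part (a) is the known-covariance bound of Laurent et al.\ (2012), transferred to our setting. Part (b) is new, and with Theorem~\ref{upper} it gives the threshold.

\begin{corollary}
The following two statements are equivalent.
\begin{enumerate}
\item[(i)] There are a constant $C$ and a single test that, for every $\Gamma$, has level $\alpha$ and has power at least $1-\beta$ whenever $\Delta\ge C\sigma$.
\item[(ii)] $n_{\min}\ge p+5$.
\end{enumerate}
When they hold, the rotation test is such a test, and at no $\Gamma$ can knowledge of $\Gamma$ reduce the detectable effect by more than a constant factor.
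\end{corollary}

\subsection{Asymptotic Power and the Exact Constant}

Now let $m\ge5$ and put
\[
\kappa=\frac{N-2}{N-p-4}.
\]
Let $O_1,\ldots,O_k$ be independent, with $O_i$ uniform among the $(n_i-1)\times\nu$ matrices with orthonormal columns. Define
\begin{equation}\label{A}
U(t)=\sum_i(h_{ii}/n_i)^{1/2}E_i(t)O_i,\qquad A(t)=(m-2)\E\big[\{U(t)U(t)^\top\}^{-1}\mid\text{data}\big].
\end{equation}
The matrix $UU^\top$ is Wishart with $\nu$ degrees of freedom and scale $\Omega(t)$. Hence $A(t)$ is an unbiased estimator of $\Omega(t)^{-1}$, and it depends on the data only through the sample covariance matrices at $t$. The statistic
\[
\widetilde T=\int_0^1\tr[B_n(t)A(t)]\,dt
\]
has mean exactly $p+\Delta$, whatever the covariance functions are.

We consider weakly correlated curves with no dominant principal component. Fix a function $\omega=\omega(\eps)\ge\eps$ that tends to $0$ with $\eps$, and let
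\[
\calD(\eps)=\{\Gamma:\ \sigma\le\eps,\ \lambda_1\le\omega\eps\}.
\]
To guard against effects confined to a small part of $[0,1]$, we add a power enhancement component in the spirit of Fan et al.\ (2015):
\[
S=\sum_j\int_0^1\big[\{f(Z_j(t))-K\}_+-e_K\big]dt,\qquad K=\omega^{-1/4},\quad e_K=\E(\chi_p^2/\chi_m^2-K)_+ .
\]
Chi-squared variables in the same formula are always independent, and $z_\alpha$ is the upper $\alpha$-point of $N(0,1)$.

\begin{theorem}\label{sharp}
Let $m\ge5$. Under $H_0$, $\Var(\widetilde T)\le2\kappa\sigma^2$ for every $\Gamma$. If $\alpha,\beta\in(0,1/2)$, then as $\eps\to0$ with the sample sizes fixed,
\[
\rho(\calD(\eps))=(z_\alpha+z_\beta)\sqrt{2\kappa}\;\eps\,\{1+o(1)\}.
\]
The bound is attained asymptotically by the test that rejects when
\begin{equation}\label{test}
\widetilde T>p+z_\alpha\sqrt{2\kappa}\,\eps\qquad\text{or}\qquad S>K^{-1/8}\eps .
\end{equation}
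\end{theorem}

\begin{remark}
With known covariance functions the classical answer is the same expression with $\kappa=1$ (Ingster and Suslina, 2003). So $\sqrt\kappa$ is the exact price of not knowing them. It does not depend on $G$, on $k$, or on the larger sample sizes. The proof also shows that $\widetilde T$ alone achieves the stated power against alternatives with $\sup_t\theta(t)\le\omega^{-1/2}$.
\end{remark}

\begin{remark}
The lower bounds use step functions, and curves that vanish in all samples but one. Neither feature is essential. Multiplying all curves by a smooth function that is flat and zero at the jumps, and positive elsewhere, makes the paths smooth without changing $\Delta$ or $\Sigma$. Giving the other samples step-function noise of a small known variance preserves the bounds on $\sigma$ and $\lambda_1$, reveals nothing, and changes $\Delta$ arbitrarily little.
\end{remark}

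\begin{remark}
The supremum test is far from minimax for $\Delta$. Let $q=1$, let the curves consist of $d$ independent constant pieces, and let $\theta(t)\equiv\Delta$. By \eqref{tilt} below, the alternative multiplies each pointwise tail probability by at most a factor $c(\Delta)$, with $c(\Delta)\to1$ as $\Delta\to0$. The test based on $\sup_tf(Z_1(t))$, with its exact critical value, thus has power at most $c(\Delta)\alpha$ for every $d$. Its detectable effect stays bounded away from zero, while $r_m(\sigma)\to0$ as $d\to\infty$.
\end{remark}

\subsection{Numerical Implementation}

Let $P_j(t)$ be the $N\times N$ projection onto the row space of $Z_j(t)$. Then $f(Z_j(t)O)=b/(1-b)$, where $b=u^\top P_j(t)u$ and $u$ is the first column of $O$. Once the projections are computed on a grid, each rotation needs only a random unit vector. With $L$ rotations, the $p$-value $[1+\#\{l:T(O_l)\ge T(I)\}]/(L+1)$ is valid for every $L$ and every grid. The matrix $A(t)$ can be computed by averaging over simulated $O_1,\ldots,O_k$ in \eqref{A}, and any such average is unbiased.

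\section{Applications}\label{appl}

For the credit-risk data of Zhu (2023), $p=4$ and $n_{\min}=7$, so $m=3$. This design lies below the threshold. Its minimax detectable effect is of order $\eps^{2/3}$, and two more curves in the smallest region would restore the order $\eps$. For $p=6$ and $n_{\min}=15,30,50$, the values used in three of Zhu's simulation designs, $\sqrt\kappa$ equals $1.61$, $1.18$ and $1.10$.

Step functions with $p=1$ are ordinary high-dimensional vectors, and $T(I)$ is then proportional to a sum of squared $t$-statistics. For scale-invariant testing of high-dimensional normal means, six observations per group are therefore necessary and sufficient to match the known-variance rate. For weakly correlated coordinates, the exact loss factor is $\{(n_{\min}-2)/(n_{\min}-5)\}^{1/2}$.

\section{Concluding Remarks}\label{conc}

For Gaussian curves, the two questions raised by Zhu (2023) have the following answers. Size can be controlled exactly in small samples, under every correlation structure. In the minimax sense for the effect $\Delta$, the power of integrated Hotelling statistics cannot be improved in rate, nor, once they are debiased and safeguarded as in \eqref{test}, in the constant for weakly correlated curves.

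Three limitations remain. The test \eqref{test} uses the parameters of the class $\calD(\eps)$, whereas the rotation test is fully adaptive but is only shown to be optimal up to a constant. We have not determined the exact order of $\rho(\calC(\eps))$ when $n_{\min}\le p+2$. Finally, all results assume Gaussian curves, and the threshold may differ for other distributions.

\appendix
\section{Technical Proofs}

Below, $c$ and $C$ denote positive constants that do not depend on the mean or covariance functions.

All our statistics are unchanged when each curve is multiplied by a nonsingular matrix function of $t$. In the upper bounds we may therefore take $\Omega(t)=I$. Let $R_i$ be the operator with kernel $h_{ii}\Gamma_i(s,t)/n_i$. Then $\sum_iR_i(t,t)=I$ and $\Sigma=\sum_iu_iu_i^\top\otimes R_i$ for unit vectors $u_i\in\mathbb R^q$. Since the $R_i$ are positive operators,
\begin{equation}\label{Ri}
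\|R_i\|_\op\le\lambda_1,\qquad \sum_i\|R_i\|_\HS^2\le\sigma^2 .
\end{equation}
The covariance matrix $\Omega_j(t)$ of the $j$th column of $Y(t)$ lies between $\gamma I$ and $I$. Write
\[
\Omega_j(t)^{-1/2}Z_j(t)=X_j(t)+\mu_j(t)e_1^\top ,
\]
where $X_j(t)$ is a standard Gaussian $p\times N$ matrix and $e_1$ is the first unit vector. The covariance operator of $X_j$ has operator norm at most $\lambda_1/\gamma$ and Hilbert--Schmidt norm at most $\sqrt N\sigma/\gamma$. Also $\theta\le\sum_j|\mu_j|^2\le\theta/\gamma$.

\subsection{Three lemmas}

The first lemma is a variant of the inequality of Arcones (1994). We need the sharp form (c).

\begin{lemma}\label{var}
Let $\xi(s)$ be a measurable Gaussian field indexed by a probability space, with $\xi(s)\sim N(0,I_J)$ for each $s$. Let $Q$ be its covariance operator, with kernel $Q(s,t)$. Let $F=\int g_s(\xi(s))\,ds$ with $\int\E g_s^2\,ds<\infty$.
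\begin{enumerate}
\item[(a)] $\Var F\le\|Q\|_\op\int\Var(g_s)\,ds$.
\item[(b)] If each $g_s$ is uncorrelated with all linear functions, then $\Var F\le\|Q\|_\HS^2\sup_s\Var(g_s)$.
\item[(c)] If $g_s=g$ is a function of a $p\times\nu$ matrix, invariant under left and right orthogonal multiplication, then $\Var F\le\|Q\|_\HS^2\Var(g)/(p\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_l(s)$ be the normalized symmetric tensors in the Hermite expansion of $g_s$. Then $\Var g_s=\sum_{l\ge1}|a_l(s)|^2$ and
\[
\Cov\{g_s(\xi(s)),g_t(\xi(t))\}=\sum_{l\ge1}\langle a_l(s),Q(s,t)^{\otimes l}a_l(t)\rangle .
\]
We have $Q(s,t)=V_s^*V_t$ for the isometries $V_sx=x^\top\xi(s)$. The double integral of the $l$th term is therefore $\langle b,(Q\otimes I)b\rangle$, where $b(s)=(I\otimes V_s^{\otimes(l-1)})a_l(s)$. Since $|b(s)|=|a_l(s)|$, this gives (a).

In (b) and (c) the term $l=1$ vanishes. For $l\ge2$, since $\|Q(s,t)\|_\op\le1$, the $l$th term is at most
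\[
|(Q(s,t)^\top\otimes I)a_l(s)|\;|(Q(s,t)\otimes I)a_l(t)| .
\]
This proves (b). In (c), the contraction of $a_l$ with itself over all but one index is a matrix that commutes with the group action. It therefore equals $|a_l|^2I/(p\nu)$, and the displayed product equals $\|Q(s,t)\|_F^2|a_l|^2/(p\nu)$.
\end{proof}

\begin{lemma}\label{point}
Let $m\ge3$. Let $X$ be a standard Gaussian $p\times N$ matrix, let $\mu\in\mathbb R^p$, and let $v\in\mathbb R^N$ be a unit vector.
\begin{enumerate}
\item[(a)] $f(X)\sim\chi^2_p/\chi^2_m$, and $\E f(X+\mu v^\top)\le(p+v_1^2|\mu|^2)/(m-2)$, with equality if $v=e_1$.
\item[(b)] Let $f_L=\min(f,L)$ for $0<L\le\infty$. If $|\mu|^2\le K$, then
\[
\Pr\{f(X+\mu v^\top)>y\}\le C_Ky^{-m/2},\qquad \|\E[Xf_L(X+\mu v^\top)]\|_F\le C_K|\mu| .
\]
\item[(c)] For each $\delta>0$ there is $c>0$ such that, for all measurable sets $\calB_j$, with probability at least $1-\delta$,
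\[
\sum_j\int_{\calB_j}f(Z_j)\,dt\ge c\sum_j\int_{\calB_j}|\mu_j|^2\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the first column $z$, and use an orthonormal basis of $\mathbb R^p$ that begins with $z/|z|$. Then $|z|^2/f$ is the squared distance of the first row of $Z'$ from the span of the other $p-1$ rows. Given those rows, it is chi-squared with $\nu-p+1=m$ degrees of freedom. It is central if $v=e_1$ or $\mu=0$, and stochastically larger otherwise.

(b) The function $f$ is even and homogeneous of degree zero, so $f(X)$ is independent of $\|X\|_F$. With $a=\mu v^\top$, a change of measure gives
\begin{equation}\label{tilt}
\Pr\{f(X+a)>y\}\le\Pr\{f(X)>y\}\,\E e^{|\mu|\,\|X\|_F},
\end{equation}
and
\[
\E[Xf_L(X+a)]=e^{-|\mu|^2/2}\,\E\big[f_L(X)\{X\sinh\langle a,X\rangle-a\cosh\langle a,X\rangle\}\big].
\]
The last expression has norm at most $|\mu|\,\E f(X)\,\E[(1+\|X\|_F^2)e^{\sqrt K\|X\|_F}]$. The tail of $\chi_p^2/\chi_m^2$ is of order $y^{-m/2}$, so both bounds follow.

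(c) By the proof of (a), $f(X+\mu e_1^\top)$ has the law of $|x+\mu|^2/\chi_m^2$ with $x\sim N(0,I_p)$. So for small $c$ we have $\Pr\{f(X+\mu e_1^\top)<2c|\mu|^2\}\le\delta/2$ for every $\mu$. By Markov's inequality, with probability at least $1-\delta$ the pairs $(j,t)$ at which this event occurs carry at most half of $\sum_j\int_{\calB_j}|\mu_j|^2dt$.
\end{proof}

The priors in the next lemma are of the type introduced by Kiefer and Schwartz (1965).

\begin{lemma}\label{prior}
Let $m\ge3$. Let $Z=(z,Z')$ be a $p\times N$ matrix with independent Gaussian columns of covariance $\Lambda$, with $\E z=\mu$ and $\E Z'=0$. There are priors $\pi_0,\pi_1$ on $(\mu,\Lambda)$, with $\mu=0$ under $\pi_0$, such that the marginal laws $P_0,P_1$ of $Z$ satisfy
\[
\ell:=\frac{dP_1}{dP_0}=\frac{m-2}{N-2}\{1+f(Z)\}.
\]
Under $\pi_1$, the noncentrality $\theta=\mu^\top\Lambda^{-1}\mu$ has the law of $\chi_p^2\chi_2^2/\chi^2_{m-2}$.
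\end{lemma}

\begin{proof}
Under $\pi_j$, let $\zeta=\Xi W^{-1/2}$, where $\Xi$ is a standard Gaussian $p\times2$ matrix and $W$ is an independent standard $2\times2$ Wishart matrix with $m-j$ degrees of freedom. Integrating out $W$ shows that $\zeta$ has density proportional to $\det(I+\zeta\zeta^\top)^{-(N-j)/2}$. Put $\Lambda=(I+\zeta\zeta^\top)^{-1}$. Under $\pi_1$, let $\mu\mid\zeta\sim N(0,I-\Lambda)$, so that $z\mid\zeta\sim N(0,I)$.

Given $\zeta$, exactly $N-j$ columns of $Z$ are $N(0,\Lambda)$. The determinant in their density cancels the prior density, leaving a Gaussian integral in $\zeta$. The densities of $P_0$ and $P_1$ are thus proportional to
\[
\frac{e^{-\|Z\|_F^2/2}}{\det(ZZ^\top)}\qquad\text{and}\qquad\frac{e^{-\|Z\|_F^2/2}}{\det(Z'Z'^\top)} .
\]
Their ratio is $1+f(Z)$, whose mean under $P_0$ is $(N-2)/(m-2)$ by Lemma~\ref{point}(a).

Finally, $\Lambda^{-1/2}\mu\mid\zeta\sim N(0,\zeta\zeta^\top)$. So $\theta$ has the law of $|\Xi W^{-1/2}x|^2$ with $x\sim N(0,I_2)$, which is that of $\chi_p^2\cdot x^\top W^{-1}x$. Since $W$ has $m-1$ degrees of freedom, $x^\top W^{-1}x\sim\chi_2^2/\chi_{m-2}^2$.
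\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

Under $H_0$, the $N$ columns of the stacked matrix of $Z_1,\ldots,Z_q$ are i.i.d.\ centred Gaussian processes. Their joint law is invariant under right multiplication by $O$, which gives (a).

For (b), by Markov's inequality it suffices to prove that $\Pr\{T(O)\ge T(I)\}\le\alpha\beta$, the probability being over both the data and $O$. Put $\delta=\alpha\beta/5$, let $c_1$ be the constant of Lemma~\ref{point}(c), and put $K=2p/(c_1\delta)$. Let $\calB_j=\{t:|\mu_j(t)|^2>K\}$, with complement $\calA_j$. Split $T=T_\calA+T_\calB$ and $\Delta':=\sum_j\int|\mu_j|^2dt=\Delta_\calA+\Delta_\calB$ accordingly. Recall that $\Delta'\ge\Delta$.

\emph{Large effects.} With probability at least $1-\delta$ we have $T_\calB(I)\ge c_1\Delta_\calB$. The row space of $Z_j(t)O$ is uniformly distributed, and $f$ depends only on the row space. So $f(Z_j(t)O)$ has its null law, whose mean is at most $p$. Thus $\E T_\calB(O)\le p\Delta_\calB/K$, and $T_\calB(O)\le c_1\Delta_\calB/2$ with probability at least $1-\delta$.

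\emph{Moderate effects.} Given $O$, the standardized process $Z_jO$ has the law of $X_j+\mu_jv^\top$ with $v=O^\top e_1$. Lemma~\ref{point}(a) gives
\[
\E T_\calA(I)-\E[T_\calA(O)\mid O]\ge(1-v_1^2)\Delta_\calA/(m-2).
\]
The right side is at least $c_2\Delta_\calA$ with probability at least $1-\delta$, for a suitable $c_2>0$.

To bound the fluctuations for a fixed $O$, write $f=f_L+(f-L)_+$. By Lemma~\ref{point}(b), the second part has mean at most $CL^{1-m/2}$. Apply Lemma~\ref{var}(a) to the linear term in the Hermite expansion of $x\mapsto f_L(x+\mu_j(t)v^\top)$, and Lemma~\ref{var}(b) to the remaining terms. By Lemma~\ref{point}(b) again, the integral of the first part has variance at most
\[
C\sigma\Delta'+C\sigma^2\int_0^Ly\min(1,y^{-m/2})\,dy .
\]
Take $L=\infty$ if $m\ge5$, and $L=e+\sigma^{-4/m}$ if $m=3$ or $4$. Since $\sigma\le p$, we obtain, for every fixed $O$ including $O=I$,
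\[
\E\big|T_\calA(O)-\E T_\calA(O)\big|\le C\{r_m(\sigma)+(\sigma\Delta')^{1/2}\}.
\]

Two more uses of Markov's inequality show that, with probability at least $1-5\delta$,
\[
T(I)-T(O)\ge\min(c_1/2,c_2)\,\Delta'-C\{r_m(\sigma)+(\sigma\Delta')^{1/2}\}.
\]
Since $\sigma\le Cr_m(\sigma)$, this is positive once $\Delta'/r_m(\sigma)$ exceeds a constant. \qed

\subsection{Proof of Theorem~\ref{lower}}

(a) Start from the model with zero means. Let $\phi_l$ be the eigenfunctions of $\Sigma$ with $\lambda_l>0$, and write $\langle\operatorname{vec}(\Omega^{-1/2}Y),\phi_l\rangle=\lambda_l^{1/2}\xi_l$. The $\xi_l$ are i.i.d.\ standard normal linear functionals of the sample means. For signs $s_l$, tilt the law of the data by
\[
\exp\sum_l(s_l\tau\lambda_l^{1/2}\xi_l-\tau^2\lambda_l/2).
\]
This preserves the covariance functions and shifts all curves of a given sample by the same function. The mean of $\operatorname{vec}(\Omega^{-1/2}Y)$ becomes $\tau\sum_ls_l\lambda_l\phi_l$, so $\Delta=\tau^2\sigma^2$. Averaged over independent fair signs, the likelihood ratio has second moment $\prod_l\cosh(\tau^2\lambda_l)\le e^{\tau^4\sigma^2/2}$. If $\tau^2=c/\sigma$ with $c$ small, the total variation distance from the null law is less than $1-\alpha-\beta$, and (a) follows.

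(b) The upper bound is Theorem~\ref{upper}, since $r_m$ is increasing. For the lower bound, suppose that $n_1=N$, and let all other samples vanish identically. Divide $[0,1]$ into $d=\lceil p/\eps^2\rceil$ equal intervals. Let the curves of sample 1 be constant on each interval, with independent values on different intervals.

After an orthogonal transformation, the data on interval $l$ follow the model of Lemma~\ref{prior}, with parameters $(\mu_l,\Lambda_l)$ and noncentrality $\theta_l$. By C2, $H_0$ holds exactly when all $\mu_l$ vanish. Whatever the $\Lambda_l$ are,
\begin{equation}\label{block}
\sigma^2=p/d\le\eps^2,\qquad\lambda_1=1/d,\qquad\Delta=d^{-1}\sum_l\theta_l .
\end{equation}

Let $m\ge3$. Draw the parameters independently across intervals, from $\pi_0$ under the null hypothesis and from $(1-w)\pi_0+w\pi_1$ under the alternative. The squared Hellinger distance for one interval is
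\[
\E_0\big[\{1+w(\ell-1)\}^{1/2}-1\big]^2\le\E_0\min\{w^2(\ell-1)^2,\,w|\ell-1|\}.
\]
Since $P_0(\ell>y)\le Cy^{-m/2}$, it is at most $Cw^2$, $Cw^2\log(1/w)$ and $Cw^{3/2}$ for $m\ge5$, $m=4$ and $m=3$, respectively. In these three cases take
\[
w=c_0d^{-1/2},\qquad w=c_0(d\log d)^{-1/2},\qquad w=c_0d^{-2/3}.
\]
For small $c_0$ and large $d$, the two laws of the whole data are then within total variation distance $(1-\alpha-\beta)/2$.

It remains to bound $\Delta$ from below. The sum $\sum_l\min(\theta_l,L)$ has mean $a=dw\E_{\pi_1}\min(\theta,L)$ and variance at most $La$. Hence $\Delta\ge a/(2d)$ with probability at least $1-4L/a$. By Lemma~\ref{prior}, $\pi_1(\theta>y)\ge cy^{1-m/2}$ for $y\ge1$. In the three cases take $L=2$, $L=d^{1/2}$ and $L=c_3d^{2/3}$, respectively. Then $a$ is at least a constant multiple of
\[
c_0d^{1/2},\qquad c_0(d\log d)^{1/2},\qquad c_0c_3^{1/2}d^{2/3}.
\]
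For small $c_3$ and large $d$ we get $4L/a<(1-\alpha-\beta)/2$ and $a/(2d)\ge cr_m(\eps)$.

A level-$\alpha$ test with power at least $1-\beta$ whenever $\Delta\ge a/(2d)$ would have average power greater than $\alpha+(1-\alpha-\beta)/2$. This contradicts the total variation bound.

If $m\le2$, a test that uses $N$ curves of sample 1 is also a test that uses $p+3$ curves, and the two effects differ by the factor $N/(p+3)$. So the bound for $m=3$ applies. \qed

\subsection{Proof of Theorem~\ref{sharp}}

We use the identity
\begin{equation}\label{kappa}
(m-2)^2\Var(\chi_p^2/\chi_m^2)=2p\kappa .
\end{equation}

\paragraph{Step 1: lower bound.}
By \eqref{block} and $\omega\ge\eps$, the step-function model lies in $\calD(\eps)$. Use the priors above with $w=\tau d^{-1/2}$. By Lemma~\ref{prior} and \eqref{kappa},
\[
\Var_0\ell=\frac{2p\kappa}{(N-2)^2},\qquad \E_{\pi_1}\theta=\frac{2p}{m-4}=(2p\kappa\Var_0\ell)^{1/2}.
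\]
Put $v=\tau^2\Var_0\ell$. Under the null prior, the log likelihood ratio $\sum_l\log\{1+w(\ell_l-1)\}$ converges in law to $N(-v/2,v)$, by the central limit theorem and Taylor expansion. The Neyman--Pearson lemma and Le Cam's third lemma then bound the average power of every level-$\alpha$ test by $\Phi(\sqrt v-z_\alpha)+o(1)$.

Under the alternative prior, the law of large numbers gives $d^{1/2}\Delta\to\tau\E_{\pi_1}\theta$ in probability, that is, $\Delta/\eps\to(2\kappa v)^{1/2}$. Letting $\sqrt v$ increase to $z_\alpha+z_\beta$ proves the lower bound.

\paragraph{Step 2: null variance.}
Return to the normalization $\Omega=I$. Write $Y=\Theta+X$ with $\Theta=\E Y$, so that $\theta=\|\Theta\|_F^2$. Let $\widetilde T_0=\int\tr(X^\top AX)\,dt$. This equals $\widetilde T$ under $H_0$, and $X$ is independent of $A$.

Let $a(U)=(m-2)(UU^\top)^{-1}$. For standard Gaussian $U$, put $\kappa_1=\Var\tr a(U)$, and define $\kappa_2$ by $\E a(U)^2=\kappa_2I$. Computing $\Var\{z^\top a(U)z\}$ for an independent $z\sim N(0,I_p)$ and using \eqref{kappa} gives
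\[
\kappa_1+2p\kappa_2=2p\kappa .
\]

Regard $U$ as a Gaussian field indexed by $(t,O_1,\ldots,O_k)$, with the product probability measure on the index set. Its marginals are standard, and its covariance kernel is $\sum_iO_i^\top O_i'\otimes R_i(s,t)$. In the squared Hilbert--Schmidt norm the cross terms integrate to zero, and $\|O_i^\top O_i'\|_F^2\le\nu$. By \eqref{Ri}, its covariance operator $Q$ therefore satisfies
\[
\|Q\|_\HS^2\le\nu\sigma^2,\qquad\|Q\|_\op\le k\lambda_1 .
\]

The conditional mean of $\widetilde T_0$ given the residuals is $\int\tr A\,dt$, which is the integral of $\tr a(U)$ over this index set. By Lemma~\ref{var}(c), its variance is at most $\kappa_1\sigma^2/p$.

With $A_t=I_q\otimes A(t)$, the conditional variance of $\widetilde T_0$ is
\[
2\iint\langle A_s\Sigma(s,t),\Sigma(s,t)A_t\rangle_F\,ds\,dt .
\]
Jensen's inequality gives $\E A_t^2\le\kappa_2I$. By the Cauchy--Schwarz inequality, the mean of the conditional variance is at most $2\kappa_2\sigma^2$. Adding the two bounds gives $\Var\widetilde T_0\le2\kappa\sigma^2$.

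\paragraph{Step 3: asymptotic normality.}
Take any sequence $\eps\to0$ and $\Gamma\in\calD(\eps)$. We have $\widetilde T_0=\sum_j\int g(Xe_j,U)$, the integral being over the index set of Step 2. Here $g(z,U)=z^\top a(U)z$ is even, and it is square integrable for the standard Gaussian measure because $m\ge5$.

The covariance matrix of $(Xe_j,U)$ lies between $\gamma I$ and $I$, so its density is at most $\gamma^{-p/2}$ times the standard one. Replace $g$ by an even, smooth, compactly supported function $g'$, and call the resulting statistic $F$. Lemma~\ref{var}(b), applied after standardizing, gives
\begin{equation}\label{approx}
\Var(\widetilde T_0-F)\le C\|g-g'\|_{L^2}^2\,\eps^2 .
\end{equation}

We treat $F$ by the second-order Poincar\'e argument of Chatterjee (2009). View $F$ as a function of the vector $\xi$ of standard normal Karhunen--Lo\`eve coordinates of the field $(X,U)$. We may work with finitely many coordinates and pass to the limit. The Hessian of $F$ is $Q'^{1/2}VQ'^{1/2}$, where $Q'$ is the covariance operator of $(X,U)$ and $V$ is a multiplication operator bounded in terms of $g'$. Thus
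\[
\|\nabla^2F\|_\op\le C\omega\eps,\qquad\|\nabla^2F\|_\HS\le C\eps .
\]
Since $F$ is even, $\E\nabla F=0$, and the Gaussian Poincar\'e inequality gives $\E|\nabla F|^2\le C\eps^2$.

For an independent copy $\xi'$ of $\xi$, put
\[
\Psi=\int_0^1\big\langle\nabla F(\xi),\nabla F(u\xi+\sqrt{1-u^2}\,\xi')\big\rangle\,du .
\]
The Gaussian covariance identity states that $\Cov\{F,h(F)\}=\E[\Psi h'(F)]$ for smooth $h$ with bounded derivative. In particular $\E\Psi=\Var F$. The Poincar\'e inequality gives $\Var\Psi\le C\omega^2\eps^4$. Taking $h$ to be a complex exponential and integrating the resulting differential equation, we obtain
\[
\big|\E e^{is(F-\E F)/\eps}-e^{-s^2\Var F/(2\eps^2)}\big|\le\frac{s^2(\Var\Psi)^{1/2}}{2\eps^2}\le Cs^2\omega\to0 .
\]
In view of \eqref{approx} and Step 2, every subsequence has a further subsequence along which
\begin{equation}\label{clt}
(\widetilde T_0-p)/\eps\to N(0,v)\ \text{ in law, for some }v\in[0,2\kappa].
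\end{equation}

\paragraph{Step 4: level and power.}
Under $H_0$, Lemma~\ref{var}(b) gives
\[
\Var S\le C\eps^2\E(\chi_p^2/\chi_m^2-K)_+^2\le C\eps^2K^{-1/2}.
\]
The second condition in \eqref{test} thus has null probability $O(K^{-1/4})$. By \eqref{clt} and $z_\alpha>0$, the test has asymptotic level $\alpha$, uniformly on $\calD(\eps)$.

Now take a sequence of alternatives with $\Delta\ge\delta\eps$, where $\delta>(z_\alpha+z_\beta)\sqrt{2\kappa}$ is fixed. Let $\calB=\{t:\theta(t)>\omega^{-1/2}\}$, with complement $\calA$. Passing to a subsequence, we may assume that \eqref{clt} holds and that $\Delta^{-1}\int_\calB\theta\,dt$ has a limit.

Suppose first that the limit is zero. Since $A$ is positive semidefinite,
\[
\widetilde T\ge\widetilde T_0+2\int\tr(\Theta^\top AX)\,dt+\int_\calA\tr(\Theta^\top A\Theta)\,dt .
\]
The middle term has mean zero and variance at most $4\lambda_1\kappa_2\Delta=o(\Delta^2)$. The last term has mean $\int_\calA\theta\,dt=\Delta\{1+o(1)\}$. By Lemma~\ref{var}(a), its variance is at most $C\lambda_1\int_\calA\theta^2dt\le C\omega^{1/2}\eps\Delta=o(\Delta^2)$. Hence $\widetilde T\ge\widetilde T_0+\Delta\{1+o_P(1)\}$. By \eqref{clt} and $z_\beta>0$, the limit inferior of the power is at least
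\[
\Phi(\delta/\sqrt{2\kappa}-z_\alpha)>1-\beta .
\]Suppose next that the limit is positive. Write $X_j=(x_j,X_j')$. The function $(f-K)_+$ is convex in the first column of its argument, so
\[
\{f(Z_j)-K\}_+\ge\{f(X_j)-K\}_++2\mu_j^\top(X_j'X_j'^\top)^{-1}x_j\,\mathbf 1\{f(X_j)>K\}.
\]
The integral over $\calA$ of the first term on the right, centred at $e_K$, is $o_P(\eps)$ by Lemma~\ref{var}(b). The second term is odd in $x_j$ and has variance at most $C|\mu_j|^2$. By Lemma~\ref{var}(a), its integral over $\calA$ has mean zero and variance at most $C\omega\eps\Delta$. So the contribution of $\calA$ to $S$ is at least $-o_P(\Delta)$.

The contribution of $\calB$ is at least $\sum_j\int_\calB f(Z_j)\,dt-q(K+e_K)|\calB|$. Here $(K+e_K)|\calB|\le C\omega^{1/4}\Delta$. By Lemma~\ref{point}(c), for each $\delta'>0$ there is $c>0$ such that $S\ge c\Delta$ with limiting probability at least $1-\delta'$. Since $K^{-1/8}\eps=o(\Delta)$, the power tends to one.

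Finally, running the test at a level slightly below $\alpha$ makes its level at most $\alpha$ for all small $\eps$. This gives the upper bound on $\rho(\calD(\eps))$ and completes the proof. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Arcones MA (1994) Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. Ann Probab 22:2242--2274

Bennett BM (1951) Note on a solution of the generalized Behrens--Fisher problem. Ann Inst Stat Math 2:87--90

Blanchard G, Fermanian JB (2023) Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In: Foundations of Modern Statistics. Springer

Chatterjee S (2009) Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab Theory Relat Fields 143:1--40

Fan J, Liao Y, Yao J (2015) Power enhancement in high-dimensional cross-sectional tests. Econometrica 83:1497--1541

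Feng L, Zou C, Wang Z, Zhu L (2015) Two-sample Behrens--Fisher problem for high-dimensional data. Stat Sin 25:1297--1312

G\'orecki T, Smaga \L{} (2017) Multivariate analysis of variance for functional data. J Appl Stat 44:2172--2189

Ingster YI, Suslina IA (2003) Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer

Kiefer J, Schwartz R (1965) Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. Ann Math Stat 36:747--770

Langsrud \O{} (2005) Rotation tests. Stat Comput 15:53--60

Laurent B, Loubes JM, Marteau C (2012) Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. Electron J Stat 6:91--122

Li J (2023) Finite sample $t$-tests for high-dimensional means. J Multivar Anal 196:105183

Qiu Z, Chen J, Zhang JT (2021) Two-sample tests for multivariate functional data with applications. Comput Stat Data Anal 157:107160

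Scheff\'e H (1943) On solutions of the Behrens--Fisher problem, based on the $t$-distribution. Ann Math Stat 14:35--44

Srivastava MS, Du M (2008) A test for the mean vector with fewer observations than the dimension. J Multivar Anal 99:386--402

Wang P (2026) Two-sample Behrens--Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598

Zhang JT, Liang X (2014) One-way ANOVA for functional data via globalizing the pointwise $F$-test. Scand J Stat 41:51--71

Zhu T (2023) The general linear hypothesis testing problem for multivariate functional data with applications. arXiv:2312.02518

Zhu T (2025) Modified tests of linear hypotheses under heteroscedasticity for multivariate functional data with finite sample sizes. arXiv:2504.03161

\endgroup
\end{document}
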